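# Cyclic ULS on Three Decision Trees Can Need Exponentially Many Sweeps for the Logistic and Matsushita Surrogates

Claude

*Autonomous unpublished manuscript*

**Abstract**—Nock and Nielsen (2009) introduced ULS, an algorithm that minimizes permissible surrogates, and asked for upper and lower bounds on its convergence rate. We study the case in which ULS refits the leaves of fixed decision trees, exactly and in cyclic order. Our results cover the permissible surrogates whose weights satisfy an inverse-square decay condition, including the logistic and Matsushita losses. We construct samples of $m$ examples, and three trees, on which the normalized surrogate risk stays above a positive constant for $2^{\Omega(m)}$ sweeps. Yet leaf values bounded independently of $m$ bring this risk below any prescribed positive constant. When the weights are also Lipschitz, the bound is tight: $2^{O(m)}$ sweeps reach any fixed accuracy against bounded leaf values, for any fixed number of trees. With two trees, polynomially many sweeps are enough.

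**Index Terms**—Boosting, permissible surrogates, backfitting, decision trees, lower bounds.

## 1 INTRODUCTION

Many supervised learning algorithms fit a sum of simple classifiers by minimizing a convex surrogate over a few coefficients at a time [2], [3]. Nock and Nielsen [1] gave a common form, ULS, to these algorithms for the class of *permissible* surrogates. A step of ULS minimizes the surrogate exactly over a block of coefficients. They also showed that ULS yields the leaf values of a decision tree, so that fitting one given tree takes a single block step. Their convergence rate depends on the edges and weights met along the run, and they left open the problem of finding matching upper and lower bounds.

A natural benchmark comes from Schapire [4]. He conjectured that AdaBoost comes within $\varepsilon$ of any competing linear combination after a number of rounds polynomial in the sample size $m$, the norm of the competitor, and $1/\varepsilon$. Mukherjee, Rudin, and Schapire [5] proved this, with no dependence on $m$ at all. Guarantees of a similar kind hold for greedy boosting with restricted steps [6]. For the squared loss, cyclic block minimization is the method of cyclic projections, which admits polynomial estimates even in infinite dimension [7].

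We show that no such guarantee holds for ULS when its blocks are three fixed decision trees visited in turn, even if any polynomial dependence on $m$ is allowed. For the logistic loss, this algorithm is exact backfitting of an additive model with three categorical variables. Our assumptions on the surrogate, W1 and W2 below, hold for all the surrogates on which ULS is run in [1]. Fix a sufficiently large bound on the leaf values of the competitor and a sufficiently small accuracy. The worst-case number of sweeps is then as follows.

| Number of trees | Sweeps |
|---|---|
| $1$ | $1$ (from [1]) |
| $2$ | $O(m^7)$ |
| any fixed $K\ge3$ | $2^{\Theta(m)}$ |

The hard samples are nearly separable. For any fixed $\delta\in(0,1/2]$, leaf values in $[-3,3]$ give margin at least $1$ to all but $\delta m$ examples. Nevertheless, the risk of ULS stays above a constant independent of $\delta$ for $2^{\Omega(\delta m)}$ sweeps. This is a statement about the surrogate risk and the cyclic order. It is asymptotic, and the constants in our proof are very small.

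The closest earlier result is Theorem 10 of [5], an exponential lower bound for AdaBoost with abstaining features. There, every solution attaining the target loss has exponentially large norm, which is compatible with Schapire's conjecture. We borrow the idea of making coefficients double along a triangular system. In our construction, however, the competitor is bounded, and the algorithm itself creates the large coefficients. Other known bounds do not decide the question. Rates for cyclic block descent involve the radius of a sublevel set [8], [9]. Telgarsky's rates for the logistic loss [10] have instance-dependent constants, some exponential in $m$, while his lower bound concerns the dependence on $\varepsilon$. The counterexample of Bolte and Pauwels [11] for block minimization concerns the convergence of the iterates, rather than the time needed to reduce the objective.

Our construction first drives one leaf to a large and costly value. Before this leaf can return, its value is copied, multiplied, into a second leaf that can only decrease slowly. That value is copied into a third leaf that is slower still, and so on. Each copy is completed before the previous one fades, and the last one persists for exponential time.

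Notation is fixed in Section 2. Section 3 contains the construction and the lower bound, and Section 4 the upper bounds. Section 5 lists what remains open.

## 2 DEFINITIONS

A sample consists of $m$ examples $(o_i,y_i)$ with $y_i\in\{-1,+1\}$. Repeated examples are allowed and are counted in $m$. The *margin* of a real-valued classifier $H$ on example $i$ is $z_i=y_iH(o_i)$.

Following [1], $\phi:[0,1]\to\mathbb R$ is *permissible* if it is strictly convex, differentiable on $(0,1)$, symmetric about $1/2$, and $a_\phi=-\phi(0)\ge0$. As in [1, Section 4.1], we always suppose that its derivative $\nabla_\phi$ maps $(0,1)$ onto $\mathbb R$. With $\phi^\star$ the Legendre conjugate, put

$$F(z)=\phi^\star(-z)-a_\phi,\qquad w(z)=-F'(z)=\nabla_\phi^{-1}(-z),\qquad b_\phi=F(0).$$

The number $w(z)$ is the weight that ULS gives to an example of margin $z$. The function $w$ is a decreasing bijection from $\mathbb R$ onto $(0,1)$, and the identities of [1, Section 3] give

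$$w(-z)=1-w(z),\qquad F(z)\ge\max\{0,-z\}.\tag{1}$$

The *risk* of $H$ is $R(H)=(mb_\phi)^{-1}\sum_iF(z_i)$, so that $R(0)=1$. We use two assumptions, the second one only for upper bounds.

**W1.** There is $z_0>0$ such that $(z+z_0)^2w(z)$ is nonincreasing on $[z_0,\infty)$.

**W2.** The function $w$ is $\Lambda$-Lipschitz for some $\Lambda$.

W1 implies

$$w(z)\le 2z_0^2/z^2\qquad(z\ge z_0).\tag{2}$$

For the logistic loss, $w(z)=1/(1+e^z)$ and $-w'/w\ge1/2$ on $[0,\infty)$, so W1 holds with $z_0=2$. For Matsushita's loss, $w(z)=\frac12(1-z/\sqrt{1+z^2})$ and

$$-\frac{w'(z)}{w(z)}=\frac{z+\sqrt{1+z^2}}{1+z^2}\ge\frac2{z+1}\qquad(z\ge1),$$

so W1 holds with $z_0=1$. The family $\phi_\mu$ of [1] only rescales the argument of this last function. All these losses satisfy W2.

We are given $K$ decision trees, each leaf of which contains examples of both classes. Each leaf carries a real value, and $H(o)$ is the sum of the values of the $K$ leaves reached by $o$. All values start at zero. A *step* on a tree resets each of its leaves so that

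$$\sum_{i\text{ in the leaf}}y_i\,w(z_i)=0.\tag{3}$$

This is equation (35) of [1], with leaf indicators as features. Its solution is finite and unique. It minimizes $R$ over the values of that tree, so $R$ never increases. A *sweep* makes a step on trees $1,\dots,K$ in this order, and *cyclic ULS* repeats sweeps. Since the leaves of a tree are disjoint, updating them one at a time gives the same run. *Time $t$* means the end of sweep $t$, and $H_t$ is the classifier at that time.

## 3 A LOWER BOUND FOR THREE TREES

Throughout this section, $\phi$ satisfies W1.

### 3.1 Systems of Forms

We describe a sample through real variables divided into three groups. The variables of the first group are called *nodes*. A *form* is an expression $y(u-a-b)$, where $y=\pm1$, and $u,a,b$ belong to the first, second, and third groups. Any of the three variables may be absent. Each form has a positive integer multiplicity, and each variable will occur with both signs.

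To obtain a sample, give tree $k$ two leaves $x^+,x^-$ for every variable $x$ of group $k$, and one more leaf $0_k$. Each copy of the form $y(u-a-b)$ produces two examples. The first has class $y$ and reaches $u^+,a^+,b^+$. The second has class $-y$ and reaches $u^-,a^-,b^-$. An absent variable is replaced by $0_k$. Such partitions are realized by decision trees, using one Boolean description variable per leaf. Every leaf contains both classes.

By induction on the steps, the leaves $u^\pm,a^\pm,b^\pm$ carry values $\pm u,\mp a,\mp b$, and the leaves $0_k$ carry zero. Indeed, in such a state both examples of a form have the value of the form as their margin. They cancel in (3) at $0_k$, and the equations at $x^+$ and $x^-$ mirror each other.

A step therefore resets each variable $x$ of one group so that

$$\Sigma_+(x)=\Sigma_-(x),\tag{4}$$

where $\Sigma_\pm(x)$ is the total weight, with multiplicities, of the forms that contain $x$ with sign $\pm$. As $x$ increases, $\Sigma_+$ decreases and $\Sigma_-$ increases. This gives a useful test: *if moving $x$ by $s$ yields $\Sigma_+\ge\Sigma_-$, then the actual move is at least $s$.*

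A *link* from node $u$ to node $v$ has two private variables $a,b$ and three forms $A,B,C$. There are two kinds.

| Link | $A$ | $B$ | $C$ | Slack $S=A+B+C$ |
|---|---|---|---|---|
| doubling | $u-a$ | $u-b$ | $a+b-v$ | $2u-v$ |
| halving | $a-v$ | $b-v$ | $u-a-b$ | $u-2v$ |

A link may end at the *ground*, which means that $v$ is absent and is read as $0$.

### 3.2 The Amplifier

For $k\ge1$, define $r_k\ge0$ by $w(r_k)=2^{-k}$. By (2), $r_k=O(2^{k/2})$. We may therefore set

$$r_*=1+3\sum_{k\ge1}2^{-k}r_k,\qquad \kappa=\lceil4/w(r_*)\rceil+8.$$

Given positive integers $n$ and $P$, let $p_1=P$ and $p_{k+1}=(1-2^{-k})^2p_k/2$. The *amplifier* has nodes $c_0,\dots,c_n$ and consists of the following forms.

- A halving link from $c_0$ to itself. Its forms $A_0,B_0$ have multiplicity $P$, and $C_0$ has multiplicity at least $(\kappa-8)P$.
- For $1\le k\le n$, a halving link from $c_k$ to $c_{k-1}$. Its forms $A_k,B_k$ have multiplicity $p_k$, and $C_k$ has multiplicity $(1-2^{-k})p_k$.
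- The form $-c_n$, with multiplicity $2p_{n+1}$.

These multiplicities are integers when $P$ is a multiple of a suitable power of two, depending only on $n$. With the least allowed multiplicity for $C_0$, their total is at most $\kappa P$. Since $\prod_{k\ge1}(1-2^{-k})\ge1/4$, we have

$$2p_{n+1}\ge P2^{-n}/8.\tag{5}$$

**Lemma 1.** *Suppose that the rest of the system uses no variable of the amplifier except $c_n$, and uses $c_n$ only with a plus sign. Then $c_n\ge2^n$ at time $n+1$.*

**Proof.** At the first step, (4) gives $(\kappa-8)P\,w(c_0)\le4P$. Hence $c_0\ge r_*$ at time $1$.

Let $k\ge1$. When $a_k$ is reset, (4) and $w<1$ give $w(A_k)\le1-2^{-k}$, so $A_k\ge-r_k$ by (1). In the same way, $B_k\ge-r_k$ just after $b_k$ is reset. The forms that contain $c_k$ with a minus sign have total multiplicity $2p_{k+1}$, which is $1-2^{-k}$ times that of $C_k$. Thus $C_k\ge-r_k$ just after $c_k$ is reset.

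Writing $v(t)$ for the value of $v$ at time $t$, we obtain $c_k(k+1)\ge2c_{k-1}(k)-3r_k$. Dividing by $2^k$ and summing over $k$ proves the lemma. □

By (1) and (5), a value of $c_n$ of order $2^n$ costs a total loss of order $P$. Lemma 1 provides such a value at a single instant. The rest of the construction makes it last.

### 3.3 The Stages

Put $\alpha=0.115$, $\beta=0.22$, and $q=2\alpha/\beta=23/22$. Fix an integer $\ell_0\ge300$ such that

$$\sum_{\ell>\ell_0}(1028+200\ell)\,q^{-\ell/4}\le\frac14.\tag{6}$$

For $j\ge1$, define

$$\ell_j=\ell_{j-1}+\lfloor\ell_{j-1}/300\rfloor,\qquad g_j=2(\ell_j-\ell_{j-1}),\qquad\rho_j=q^{-\ell_j}.$$

Then $2\le g_j\le\ell_j/150$ and $1+\frac1{600}\le\ell_j/\ell_{j-1}\le1+\frac1{300}$. Let $X=10^{g_1+\ell_1+2}$, an absolute constant.

Fix $\delta\in(0,1/2]$, and put $\lambda=\delta/5000$ and $E_j=(z_0+b_\phi/\lambda)\ell_j^2$. Since $\ell^3(q/2)^\ell$ is bounded, we can choose $n$, depending only on $\phi$ and $\delta$, such that

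$$20\,\ell_jE_j\le\rho_j\,2^{n+\ell_j-2\ell_0}/X\qquad\text{for all }j\ge1.\tag{7}$$

Let $m$ be even and large. Let $J$ be the last index with $\ell_J\le\lambda m$, so that $\ell_J\ge\lambda m/2$. Set $x_0=c_n$. For $1\le j\le J$, *stage $j$* is a path through new nodes:

$$x_{j-1}\ \xrightarrow{\ g_j\text{ doubling links}\ }\ x_j\ \xrightarrow{\ \ell_j\text{ halving links}\ }\ \text{ground}.$$

Its *interior* nodes are those other than $x_{j-1}$ and the ground. All its forms have multiplicity $m_j=\lceil\lambda m/\ell_j^2\rceil$. The total multiplicity of the stages is at most

$$4\sum_{j=1}^J\Big(\frac{\lambda m}{\ell_j}+\ell_j\Big)\le4(2+601)\lambda m\le\frac{\delta m}2.\tag{8}$$

Choose $P\in[m/(8\kappa),m/(4\kappa)]$ making the multiplicities of the amplifier integers. Then raise the multiplicity of $C_0$ until all multiplicities sum to $m/2$. The sample now has exactly $m$ examples, and Lemma 1 applies.

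Since $R\le1$ after every step, (1) shows that every form $Z$ of stage $j$ always satisfies

$$Z\ge-\frac{mb_\phi}{2m_j}\ge-E_j.\tag{9}$$

### 3.4 A Linear Inequality for the Nodes

The updates are nonlinear, and the form $C$ makes $a$ and $b$ compete with each other. We show that the moves of the nodes nevertheless obey a linear lower bound. Fix a stage $j$ and write $E=E_j\ge z_0$.

In a link of this stage, the step on tree 2 averages $A$ with $C$, and the step on tree 3 averages $B$ with $C$. At any time $t$, we thus have

$$A=\frac{S-B^\circ}2,\qquad B=C=\frac{S+B^\circ}4,\tag{10}$$

where $B^\circ\ge-E$ is the value that $B$ had just before the latest step on tree 2. At time $0$ we take $B^\circ=0$.

**Lemma 2.** *Every halving link of the stage satisfies $2B^\circ\le S+3E$ at all times. In particular, $C\le3(S+E)/8$.*

**Proof.** The claim holds at time $0$. Suppose that it holds at time $t$. By (10), $3(B-A)-C=2B^\circ-S$, so

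$$B-A\le C/3+E.\tag{11}$$

Let $\tilde C$ be the value of $C$ after the next step on tree 1. We show that $\tilde C\ge C/3-2E$.

Otherwise, the first node $u$ of the link decreases by $C-\tilde C>2\tilde C+6E$. Put $z=\max\{\tilde C,z_0\}$, so that $z\le\tilde C+2E$ by (9). At most two forms contain $u$ with a minus sign, and they belong to stage $j$. By (9), after the step they exceed $2\tilde C+5E\ge2z+z_0$. W1 gives $w(2z+z_0)\le w(z)/4$. Hence

$$\Sigma_-(u)\le m_jw(z)/2<m_jw(\tilde C)\le\Sigma_+(u),$$

which contradicts (4).

The step on tree 1 does not change $B-A$. The value of $2B^\circ-S$ at time $t+1$ is therefore $B-A-\tilde C$, which is at most $3E$ by (11). The bound on $C$ follows from (10). □

**Lemma 3.** *Let $v$ be an interior node of the stage. Let $S$ and $S'$ be the slacks, at time $t$, of the links of the stage that enter and leave $v$. Then*

$$v(t+1)-v(t)\ge\alpha S-\beta S'-6E.$$

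**Proof.** By (9), $S,S'\ge-3E$.

*Case 1: the entering link is doubling.* Its form $C\ge(S-E)/4$ is the only form that contains $v$ with a minus sign. The leaving link has a form $Z\le3(S'+E)/8$ that contains $v$ with a plus sign. For a halving link, this is Lemma 2. For a doubling link, (10) gives $\min\{A,B\}\le S'/3\le3(S'+E)/8$.

Moving $v$ by $(C-Z)/2$ makes $C$ and $Z$ equal, so that $\Sigma_+\ge\Sigma_-$. The actual move is thus at least

$$S/8-3S'/16-5E/16\ \ge\ \alpha S-\beta S'-E.$$

*Case 2: the entering link is halving.* Now $v$ occurs with a minus sign in the entering forms $A,B$, and with a plus sign in the leaving form $C'$. Consider

$$\Gamma=\{\xi\in(0,\infty)^3:(\xi_1/\xi_2)^2+(\xi_1/\xi_3)^2\le1\}.$$

This is a convex cone, because the power mean of exponent $-2$ is concave. By W1,

$$w(\xi_2-z_0)+w(\xi_3-z_0)\le w(\xi_1-z_0)\quad\text{if }\xi\in\Gamma\text{ and }\xi_1\ge2z_0.\tag{12}$$

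With $B^\circ$ taken from the entering link, put

$$\gamma_1=2B^\circ+2E,\qquad\gamma_2=S-2B^\circ+3E,\qquad\gamma_3=S'+3E.$$

These numbers are nonnegative by (9) and Lemma 2. By (10) and Lemma 2,

$$A=\frac{\gamma_1}4+\frac{\gamma_2}2-2E,\qquad B\ge\frac{3\gamma_1}8+\frac{\gamma_2}4-2E,\qquad C'\le\frac{3\gamma_3}8.$$

Define $s=\alpha(\gamma_1+\gamma_2)-\beta\gamma_3-5E$ and

$$\xi=\gamma_1(0.115,0.135,0.26)+\gamma_2(0.115,0.385,0.135)+\gamma_3(0.155,0.22,0.22)+E(2,3,3).$$

For these four vectors, the sums of squared ratios are below $0.93$, $0.82$, $0.993$, and $0.89$. Hence $\xi\in\Gamma$, and $\xi_1\ge2E\ge2z_0$. Substitution gives

$$C'+s\le\xi_1-7E,\qquad A-s=\xi_2,\qquad B-s\ge\xi_3.$$

By (12), $w(A-s)+w(B-s)\le w(C'+s)$. The actual move is therefore at least $s=\alpha S-\beta S'-5.085E$. □

### 3.5 Holding a Value and Passing It On

Give each node of the stages a *unit* $U(v)$. Set $U(x_0)=2^n/X$, double the unit along each doubling link, and halve it along each halving link. The *height* of $v$ is $h(v)=v/U(v)$, and the ground has height $0$. A link from $u$ to $v$ then has slack

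$$S=\max\{U(u),U(v)\}\,\big(h(u)-h(v)\big).$$

We have $U(x_j)=2^{n+2\ell_j-2\ell_0}/X$, and all units in stage $j$ are at least $2^{n+\ell_j-2\ell_0}/X$. By (7), $E_j/U(v)\le\rho_j/(20\ell_j)$ throughout the stage. The stage has at most $2\ell_j$ links, each of slack at least $-3E_j$. Consequently,

$$h(u)\ge h(v)-\rho_j\quad\text{whenever }u\text{ precedes }v\text{ in stage }j.\tag{13}$$

Taking for $v$ the ground shows that all heights are at least $-1$.

Let $d$ and $d'$ be the drops in height, at time $t$, along the links of stage $j$ that enter and leave an interior node $v$. Dividing the inequality of Lemma 3 by $U(v)$ gives

$$h_{t+1}(v)\ge h_t(v)+\alpha_vd-\beta_vd'-\rho_j/2,\tag{14}$$

where

$$(\alpha_v,\beta_v)=\begin{cases}(\alpha,2\beta)&\text{before }x_j,\\(\alpha,\beta)&\text{at }x_j,\\(2\alpha,\beta)&\text{after }x_j.\end{cases}$$

Apart from its last term, the right side of (14) is a convex combination of the heights of $v$ and its two neighbors, with all three coefficients at least $1/9$. These heights may therefore be replaced by lower bounds. This allows the usual comparison argument for monotone recursions.

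Let $v_0=x_j,v_1,\dots,v_{\ell_j}$ be the halving part of stage $j$, ending at the ground. Put

$$d_i=q^{\,i-\ell_j},\qquad D_i=d_1+\dots+d_i,\qquad D_0=0.$$

Note that $2\alpha d_i=\beta d_{i+1}$. We say that the stage *holds* a height $\eta\le1$ if $h(v_i)\ge\eta-D_i$ for all $i$. At the ground this is automatic, since $D_{\ell_j}\ge1$.

**Lemma 4.** *If stage $j$ holds $\eta\le1$ at time $t$, then it holds $\eta-\rho_j$ at time $t+1$.*

**Proof.** For $0<i<\ell_j$, insert the assumed lower bounds in (14). Since $2\alpha d_i=\beta d_{i+1}$, the lower bound on $h(v_i)$ decreases by only $\rho_j/2$. At $v_0$, we have $d\ge-\rho_j$ by (13). Thus

$$h_{t+1}(v_0)\ge(1-\beta)h_t(v_0)+\beta h_t(v_1)-(\alpha+\tfrac12)\rho_j\ge\eta-(\beta q+\alpha+\tfrac12)\rho_j,$$

and $\beta q+\alpha+\frac12=0.845$. □

A stage loses height at rate at most $\rho_j$. The next lemma shows that it acquires height much faster, at rate $\sqrt{\rho_j}$.

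**Lemma 5.** *Let $\nu=\sqrt{\rho_j}$, $\tau_j=\lceil2/\nu\rceil$, and $\eta\le1$. If $h(x_{j-1})\ge\eta$ at times $t,\dots,t+\tau_j$, then at time $t+\tau_j$ stage $j$ holds*

$$\eta-(4^{g_j+5}+200\ell_j)\,\nu.$$

**Proof.** Assign the drop $4^{i+4}\nu$ to the $i$th doubling link counted backward from $x_j$, for $1\le i\le g_j$. Assign the drop $d_i+200\nu$ to the $i$th halving link. For these drops, $\alpha_vd-\beta_vd'\ge2\nu$ at every interior node:

- before $x_j$, it equals $(4\alpha-2\beta)d'\ge0.02\cdot1024\,\nu$;
- at $x_j$, it equals $1024\alpha\nu-\beta(q\rho_j+200\nu)\ge73\nu$;
- after $x_j$, it equals $200(2\alpha-\beta)\nu=2\nu$.

Let $Q(v)$ be the total assigned drop from $x_{j-1}$ to $v$. We claim that, along the whole stage,

$$h_{t+k}(v)\ge\eta-(\tau_j-k)\nu-Q(v)\qquad(0\le k\le\tau_j).$$

For $k=0$, the right side is at most $-1$. At $x_{j-1}$, the claim follows from the hypothesis. At the ground, it follows from $Q\ge1$. At interior nodes, it follows by induction from (14), because $2\nu-\rho_j/2\ge\nu$.

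Finally, take $k=\tau_j$ and use $Q(v_i)\le D_i+(4^{g_j+5}+200\ell_j)\nu$. □

### 3.6 The Lower Bound

**Theorem 1.** *Let $\phi$ be permissible and satisfy W1. There is $\varepsilon_0>0$, depending only on $\phi$, with the following property. For every $\delta\in(0,1/2]$ and every sufficiently large even $m$, there are a sample of $m$ examples and three trees such that:*

1. *Some classifier $H^*$ with leaf values in $[-3,3]$ has margin at least $1$ on all but $\delta m$ examples, and at least $-3$ on the others. Its number of nonzero leaf values does not depend on $m$.*
2. *Cyclic ULS satisfies $R(H_t)\ge\varepsilon_0$ for all $t\le2^{\delta m/10^6}$.*

**Proof.** We use the sample of Section 3.3. For the first statement, give the value $-3$ to the nodes of the amplifier, $-2$ to its other variables, and $0$ to all remaining variables. Every form of the amplifier equals $1$ or $3$. Every form of a stage equals $0$ or $-3$, and by (8) the stages account for at most $\delta m$ examples. There are $6(n+1)$ nonzero leaf values.

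For the second statement, we first load stage 1. By Lemma 1, $h(x_0)\ge X$ at time $n+1$. Suppose that an interior node $v$ of stage 1, or its predecessor, has height at least $Y\ge1000$. Since all heights are at least $-1$, (14) shows that one sweep later $h(v)\ge Y/9-2\ge Y/10$. By induction, for $1\le i<g_1+\ell_1$, the first $i$ interior nodes have height at least $X/10^i$ at time $n+1+i$. Hence stage 1 holds $\eta_1=1$ at time $t_1=n+g_1+\ell_1$.

Now suppose that stage $j-1$ holds $\eta_{j-1}$ at time $t_{j-1}$, and put $t_j=t_{j-1}+\tau_j$. By Lemma 4, $h(x_{j-1})\ge\eta_{j-1}-\tau_j\rho_{j-1}$ from time $t_{j-1}$ to time $t_j$. By Lemma 5, at time $t_j$ stage $j$ holds $\eta_j=\eta_{j-1}-e_j$, where

$$e_j=\tau_j\rho_{j-1}+(4^{g_j+5}+200\ell_j)\sqrt{\rho_j}.$$

We have $\tau_j\le3\rho_j^{-1/2}$, $\rho_{j-1}\le\rho_j^{3/4}$, and $4^{g_j}\le4^{\ell_j/150}\le q^{\ell_j/4}$. Therefore $e_j+\rho_j\le(1028+200\ell_j)q^{-\ell_j/4}$, and (6) gives

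$$\sum_{j=2}^Je_j+\sum_{j=1}^J\rho_j\le\frac14.$$

Let $T=t_J+\lfloor1/(4\rho_J)\rfloor$. By Lemma 4, $h_T(x_J)\ge\eta_J-1/4$. Applying (13) to each stage, we obtain

$$h_T(x_0)\ge\eta_J-\frac14-\sum_{j=1}^J\rho_j\ge\frac12.$$

Thus $c_n\ge2^n/(2X)$ at time $T$. By (1) and (5), the examples of the form $-c_n$ alone give

$$R(H_T)\ge\frac2{mb_\phi}\cdot\frac{P2^{-n}}8\cdot\frac{2^n}{2X}\ge\frac1{64\,\kappa Xb_\phi}=:\varepsilon_0.$$

This constant depends only on $\phi$. The risk never increases, so the same bound holds at all earlier times. Finally,

$$T\ge q^{\ell_J}/4\ge q^{\delta m/10^4}/4\ge2^{\delta m/10^6}$$

for large $m$. □

## 4 UPPER BOUNDS

In this section, $\phi$ satisfies W2, and the constants hidden in $O(\cdot)$ depend only on $\phi$ and $K$.

### 4.1 The Worst-Case Number of Sweeps

Let $M$ be the matrix whose entry for example $i$ and a given leaf is $y_i$ if $o_i$ reaches the leaf, and $0$ otherwise. Leaf values $\boldsymbol\theta$ give the margin vector $\mathbf z=M\boldsymbol\theta$. Let $\mathbf w$ be the vector of weights, $\mathbf g=M^\top\mathbf w$, and $L=\sum_iF(z_i)$. If $H^*$ has leaf values in $[-V,V]$, convexity gives

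$$L(H)-L(H^*)\le V\|\mathbf g\|_1-\langle\mathbf w,\mathbf z\rangle.\tag{15}$$

The first term is controlled by the standard sufficient-decrease argument for block descent [8].

**Lemma 6.** *If a sweep decreases $L$ by $\Delta$, then $\|\mathbf g\|_1\le\sqrt{2\Lambda K^3m\Delta}$ at its start.*

**Proof.** Since $F$ is convex with $\Lambda$-Lipschitz derivative,

$$F(z)-F(z')-F'(z')(z-z')\ge\frac{(w(z)-w(z'))^2}{2\Lambda}.$$

Sum this over the examples for a step from $\mathbf z$ to $\mathbf z'$. The linear terms cancel by (3). The squared Euclidean changes of $\mathbf w$ during the $K$ steps therefore total at most $2\Lambda\Delta$. So $\mathbf w$ stays within $\ell_1$ distance $\sqrt{2\Lambda Km\Delta}$ of its value at the start of the sweep.

The coordinates of $\mathbf g$ that belong to a given tree vanish after the step on that tree. As its leaves are disjoint, their $\ell_1$ norm at the start is at most $\sqrt{2\Lambda Km\Delta}$. Summing over the trees proves the lemma. □

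**Theorem 2.** *Let $\phi$ be permissible and satisfy W1 and W2. Let $\varepsilon\in(0,1]$, and let $H^*$ have leaf values in $[-V,V]$. Cyclic ULS reaches $R(H_t)\le R(H^*)+\varepsilon$ within*

$$O\Big(\frac{V^2}{\varepsilon^2}+\frac{m^7}{\varepsilon^4}\Big)\text{ sweeps if }K=2,\qquad O\Big(\frac{V^2}{\varepsilon^2}+\frac{K^{2m}m^3}{\varepsilon^4}\Big)\text{ sweeps if }K\ge3.$$

**Proof.** For a set $I$ of examples, let $M_I$ consist of the corresponding rows of $M$. We first show that every nonzero singular value of $M_I$ is at least $1/\chi$, where $\chi^2=2m^2$ if $K=2$ and $\chi^2=K^m$ if $K\ge3$.

Let $K=2$. Up to the signs of rows and columns, $M_I$ is the oriented incidence matrix of a multigraph with at most $m$ edges. A nonzero eigenvalue of its Laplacian has a unit eigenvector that is supported on one component and sums to zero. This vector has an entry of absolute value at least $(m+1)^{-1/2}$, and an entry of the opposite sign. The Cauchy–Schwarz inequality along a path joining them shows that the eigenvalue is at least $1/(m(m+1))\ge1/(2m^2)$.

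Let $K\ge3$. The integer matrix $M_IM_I^\top$ has trace at most $Km$. The product of its nonzero eigenvalues is a positive integer, since it is, up to sign, a coefficient of the characteristic polynomial. Using $x\le Ke^{x/K-1}$, the product of any $r\le m$ of them is at most $K^re^{m-r}\le K^m$. Each nonzero eigenvalue is therefore at least $K^{-m}$.

We now bound the second term of (15). Let $Z\ge\max\{mb_\phi,z_0\}$ and $I=\{i:z_i\le Z\}$. Since $L\le mb_\phi$, (1) gives $|z_i|\le Z$ on $I$. Thus $\mathbf z_I=M_I\boldsymbol\theta'$ for some $\boldsymbol\theta'$ with $\|\boldsymbol\theta'\|_2\le\chi\sqrt m\,Z$. The examples outside $I$ have positive margins and weights at most $w(Z)$. Hence

$$-\langle\mathbf w,\mathbf z\rangle\le-\langle M_I^\top\mathbf w_I,\boldsymbol\theta'\rangle\le\chi\sqrt m\,Z\,\big(\|\mathbf g\|_1+Km\,w(Z)\big).$$

By (2), some $Z=O(\chi m/\varepsilon)$ makes the term containing $w(Z)$ at most $mb_\phi\varepsilon/2$.

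Among the first $T$ sweeps, one has $\Delta\le mb_\phi/T$. At its start, (15) and Lemma 6 give

$$R(H)-R(H^*)\le\frac\varepsilon2+O\Big(\frac{V+\chi^2m^{3/2}/\varepsilon}{\sqrt T}\Big).$$

So $T=O(V^2/\varepsilon^2+\chi^4m^3/\varepsilon^4)$ suffices, and the bound persists because $R$ never increases. □

Let $N_K(m,V,\varepsilon)$ be the least $t$ such that $R(H_t)\le R(H^*)+\varepsilon$ for all samples of at most $m$ examples, all choices of $K$ trees, and all $H^*$ with leaf values in $[-V,V]$.

**Corollary 1.** *Let $\phi$ be permissible and satisfy W1 and W2. Fix $V$ large enough and $\varepsilon>0$ small enough, in terms of $\phi$. As $m\to\infty$,*

$$N_2(m,V,\varepsilon)=O(m^7),\qquad N_K(m,V,\varepsilon)=2^{\Theta(m)}\ \text{ for each fixed }K\ge3.$$

**Proof.** The upper bounds are Theorem 2. For $s>0$, the classifier of Theorem 1 satisfies

$$R(sH^*)\le\big(F(s)+\delta F(-3s)\big)/b_\phi.$$

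Since $F(s)\to0$ as $s\to\infty$ [1, Section 3.1], we can choose $s$, and then $\delta$, to make the right side smaller than any prescribed positive constant. Take this constant to be $\varepsilon_0/2$. The lower bound for $K=3$ follows for $V\ge3s$ and $\varepsilon<\varepsilon_0/2$. For $K>3$, add trees that have a single leaf. By the symmetry of Section 3.1, their values remain zero. □

### 4.2 Rescaling Removes the Obstruction

The samples of Theorem 1 are not hard for every algorithm. The rescaling step of AdaBoost.S [5, Section 3.2] is enough to handle them, and the argument given there carries over.

**Proposition 1.** *Assume W2, and let $H^*$ have leaf values in $[-V,V]$. Suppose that each sweep ends by replacing $H$ with its best multiple $sH$, $s\in[0,1]$. Then, for $t\ge1$,*

$$R(H_t)-R(H^*)\le\frac{2\Lambda K^3V^2}{b_\phi\,t}.$$

**Proof.** The optimality of $s$ gives $\langle\mathbf w,\mathbf z\rangle\ge0$ at the start of every sweep. Put $G_t=R(H_t)-R(H^*)$. While $G_t>0$, (15) and Lemma 6 give

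$$G_t-G_{t+1}\ge\frac{b_\phi G_t^2}{2\Lambda K^3V^2}.$$

As long as the gap remains positive, its reciprocal thus grows by at least $b_\phi/(2\Lambda K^3V^2)$ per sweep. □

## 5 CONCLUSION

Nock and Nielsen [1] showed that one algorithm fits both linear separators and decision trees, and asked how fast it converges for each surrogate. For sums of fixed trees refitted in cyclic order, and surrogates satisfying W1 and W2, the worst case changes from polynomial to exponential in the sample size between two and three trees. The logistic and Matsushita losses behave alike in this respect. The lower bound holds at constant accuracy against a competitor of constant norm. The convergence of cyclic ULS therefore cannot be strengthened to a polynomial guarantee of the kind known for AdaBoost, although one rescaling per sweep restores such a guarantee.

Several questions remain. Our proof uses the cyclic order, and does not cover a greedy or random choice of the next tree. It does not cover weights that decay more slowly than W1 allows, and it gives no lower bound on the 0/1 risk. For two trees, we do not know whether any dependence on $m$ is needed.
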